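# Which sets are stability regions of SGD?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stable learning rates of stochastic gradient descent (SGD) are usually summarized by one number, the edge of stability. This presumes that lowering a stable learning rate keeps it stable. We ask which sets can be the stability region of a smooth, strongly convex problem, and we answer the question for open sets. If the curvature lies strictly between $\mu$ and $\beta$, every open set compatible with the textbook bounds $2/\beta$ and $2/\mu$ occurs. An even objective with additive, finitely supported noise suffices. Without noise, even objectives obey exactly one further constraint. In its simplest form, it says that if $\gamma$ is stable, then so is every rate below the midpoint of $\gamma$ and $2/\beta$. Every open set compatible with this constraint occurs in dimension two. Thus halving the learning rate is always safe for gradient descent on an even objective, while no reduction factor is always safe for SGD.

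## 1 Introduction

Goldreich, Bonnerjee, Lei, Li and Wu [7] measure the stability of constant-step SGD by its maximal expansion parameter. This is the worst $p$-th moment Lipschitz ratio of $\ell$ consecutive updates. They define the edge of stability as the first learning rate at which contraction fails, and they estimate it from data. In their experiments the contracting rates form a single interval, so the edge describes the whole region.

At lag one, convexity in the learning rate forces this picture. At longer lags, the learning rate also determines which points the iterates visit, and hence which Hessians are multiplied. We determine how much of the picture survives.

### 1.1 Main Contributions

**Stability regions of SGD.** Two constraints are classical: rates up to $2/\beta$ are stable, and rates near or above $2/\mu$ are not. We show that there are no others.

**Theorem 1.1** (Theorem 4.1, informal)**.** *An open set $U\subset(0,\infty)$ is the stability region of an SGD problem with curvature strictly between $\mu$ and $\beta$ if and only if $(0,2/\beta]\subset U$ and $\sup U<2/\mu$.*

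At every rate outside the closure of $U$, our examples have a positive Lyapunov exponent. They also fail to converge in distribution from an open set of starting points.

**A midpoint law without noise.** Gradient descent (GD) can also regain stability past its first edge. For objectives symmetric about their minimizer, we find exactly how far past it this can happen. Let $\gamma_-$ be the infimum of the unstable rates and $\gamma_+$ the supremum of the stable ones.

**Theorem 1.2** (Theorem 3.4, informal)**.** *A bounded open set containing $(0,2/\beta]$ is the stability region of GD on an even, strongly convex objective with curvature strictly below $\beta$ if and only if*
$$\gamma_+-\gamma_-<\gamma_--2/\beta .$$

To our knowledge, neither characterization was known. Earlier work gives sufficient step-size conditions, exact thresholds for quadratic models, and examples of cycles. It is discussed in §A.

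**Notation.** We write $|\cdot|$ for the Euclidean and operator norms, and $\|z\|_1=\sum_j|z_j|$. The relations $\lesssim$ and $\asymp$ hold up to positive constants. Smooth means $\mathcal C^\infty$.

## 2 Stability regions: preliminaries

Fix $0<\mu<\beta$ and $p\geqslant1$. With i.i.d. samples $\xi_k$, SGD on $\mathbb R^d$ is the recursion
$$\theta_k=\theta_{k-1}-\gamma\nabla g(\theta_{k-1},\xi_k).$$
Let $F_\ell^\gamma$ denote the random map $\theta_0\mapsto\theta_\ell$. GD is the case in which $g$ does not depend on $\xi$.

**Assumption 2.1** (Curvature)**.** Each $g(\cdot,\xi)$ is $\mathcal C^2$, and there are constants $\mu<\mu'\leqslant\beta'<\beta$ such that $\mu'I\preceq\nabla^2g\preceq\beta'I$ everywhere.

The strict inequalities remove boundary cases from the statements below.

**Definition 2.2** (Stability region)**.** For a closed ball $\mathcal D$, the maximal expansion parameter of [7] and its Lyapunov exponent are
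$$L_p^\ell(\gamma;\mathcal D)=\sup_{\theta\ne\theta'\in\mathcal D}\frac{\mathbb E|F^\gamma_\ell(\theta)-F^\gamma_\ell(\theta')|^p}{|\theta-\theta'|^p},\qquad \lambda_p(\gamma;\mathcal D)=\limsup_{\ell\to\infty}\frac1\ell\log L_p^\ell(\gamma;\mathcal D).$$
A rate $\gamma>0$ is *stable* if $\lambda_p(\gamma;\mathcal D)<0$ for every ball. The *stability region* $S_p$ is the set of stable rates.

A rate is *strongly unstable* if $\lambda_p(\gamma;\mathcal D)>0$ for some ball and, from a nonempty open set of initial points, $\theta_k$ does not converge in distribution.

Integration along segments, as in [7, Lemma 2.4], gives
$$L_p^\ell(\gamma;\mathcal D)=\sup_{\theta\in\mathcal D,\ |e|=1}\mathbb E|\nabla F_\ell^\gamma(\theta)e|^p .$$
We use this identity freely. The next proposition collects elementary facts, including two reasons why one often sees an interval.

**Proposition 2.3.** *Under Assumption 2.1:*

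*(a) $(0,2/\beta]\subset S_p$ and $\sup S_p<2/\mu$.*

*(b) The set $\{\gamma>0:L_p^1(\gamma;\mathcal D)<1\}$ is an interval.*

*(c) If every $g(\cdot,\xi)$ is quadratic, then $S_p$ is an interval.*

**Definition 2.4.** An open set $U\subset(0,\infty)$ is *admissible* if $(0,2/\beta]\subset U$ and $\sup U<2/\mu$. Its *first* and *last edges* are
$$\gamma_-=\inf\big((0,\infty)\setminus U\big),\qquad\gamma_+=\sup U.$$
A problem *realizes* $U$ if $S_p=U$ and every rate outside $\overline U$ is strongly unstable.

Open sets are the natural candidates. On a fixed compact domain, which is the setting of [7], each $L_p^\ell$ is continuous in $\gamma$. The set of rates that contract at some lag is therefore open.

## 3 Theoretical results on gradient descent

In this section the objective $f$ is even, with $f(0)=0$, and $F(y)=y-\gamma\nabla f(y)$. The stability region then does not depend on $p$. After centering at the true parameter, the population risk of a linear model is even for any loss of the residual, provided the covariates are symmetric and independent of the noise.

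### 3.1 The midpoint law

Call $y\ne0$ a *flip point at rate $\gamma$* if $\nabla f(y)=2y/\gamma$. Equivalently, $F$ exchanges $y$ and $-y$. For even objectives, an energy function reduces stability to the absence of such points.

**Lemma 3.1.** *Let $f$ be even and satisfy Assumption 2.1. Put $E_\gamma(y)=f(y)-|y|^2/\gamma$.*

*(a) For all $y$, $\;E_\gamma(F(y))\geqslant E_\gamma(y)+\frac\mu2|y+F(y)|^2$.*

*(b) If there is a flip point at rate $\gamma$, then $\gamma$ is unstable.*

*(c) If there is none, $\nabla^2f(0)\prec(2/\gamma)I$, and $E_\gamma\to-\infty$ at infinity, then $\gamma$ is stable.*

It is convenient to measure rates $0<\gamma<2/\mu$ on the increasing scale
$$T(\gamma)=\frac1{2/\gamma-\mu}-\frac1{\beta-\mu}=\frac{\gamma\beta-2}{(\beta-\mu)(2-\gamma\mu)},$$
which sends $2/\beta$ to $0$ and $2/\mu$ to $\infty$.

**Theorem 3.2** (Midpoint law)**.** *Let $f$ be even and satisfy Assumption 2.1, and let $\gamma$ be stable. Every unstable $\gamma'<\gamma$ satisfies $2T(\gamma')\geqslant T(\gamma)$. Moreover, every rate below $\gamma/2+1/\beta$ is stable.*

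### 3.2 Sharpness of the law

Within the range that Theorem 3.2 allows, flip points can be placed at any compact set of rates. The parameter $\vartheta$ below removes them, which will be needed in §4.

**Proposition 3.3.** *Let $2/\beta<c<2/\mu$. Let $A\subset(0,c]$ be nonempty and compact, with $T(c)<2T(\min A)$. There is a jointly smooth family of even functions $f^\vartheta$ on $\mathbb R^2$, $\vartheta\in[0,1]$, satisfying Assumption 2.1 uniformly, with the following properties.*

*(i) $f^\vartheta(y)\leqslant|y|^2/c$, with equality near $0$, and $\nabla f^\vartheta(y)-2y/c$ is uniformly bounded.*

*(ii) If $f^\vartheta$ has a flip point at a rate $\gamma<c$, then $\gamma\in A$ and $\vartheta<1$.*

*(iii) $f^0$ has a flip point at every $\gamma\in A$. If $\gamma\in\operatorname{int}A$, it has one where $\nabla^2f^0\prec(2/\gamma)I$, and one where $\nabla^2f^0$ has an eigenvalue above $2/\gamma$.*

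**Theorem 3.4.** *An open set $U$ is the stability region of GD on some even objective satisfying Assumption 2.1 if and only if $U$ is admissible and*
$$T(\gamma_+)<2T(\gamma_-).\tag{1}$$
*Every such $U$ is realized by a smooth even objective on $\mathbb R^2$.*

Allowing $\mu$ to be arbitrarily small gives Theorem 1.2.

*Remark* 3.5. Dimension two is minimal. On the line, suppose that $\gamma$ is stable and $\gamma'<\gamma$ is not. The proof of Theorem 3.2 shows that $2y/f'(y)$ takes the value $\gamma'$. This function tends to $2/f''(0)>\gamma$ as $y\to0$. It therefore also takes the value $\gamma$, contradicting Lemma 3.1(b).

## 4 Stability regions of SGD: characterization

Noise removes condition (1), even when it is additive and the objective remains even.

**Theorem 4.1.** *An open set $U$ is the stability region of some problem satisfying Assumption 2.1 if and only if $U$ is admissible. Every admissible $U$ is realized, in some finite dimension, by losses*
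$$g(\theta,\xi)=G(\theta)-\langle\xi,\theta\rangle,\tag{2}$$
*where $G$ is smooth and even, and $\xi$ is uniform on a finite symmetric set.*

The construction uses the fact that the fluctuations of SGD reveal its learning rate. One block of coordinates carries the noise. At rates up to a chosen value $a$, it is trapped near a polytope for every sample sequence. At larger rates it is outside the polytope with high probability.

A second block carries the planar objective of Proposition 3.3, which is switched off when the first block leaves the polytope. This removes the instability that the midpoint law would force at larger rates.

**Proposition 4.2.** *Let $h>\mu$ and $2/\beta<a<b<c<\min\{2a,2/h\}$, and let $b\leqslant\Gamma<2/h$. Let $A\subset(0,a)$ be nonempty and compact, with $T(c)<2T(\min A)$. There is a problem of the form (2), satisfying Assumption 2.1, for which*
$$S_p\cap(0,\Gamma]=(0,\Gamma]\setminus A$$
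*and every rate in $\operatorname{int}A$ is strongly unstable.*

Theorem 4.1 follows by taking a direct sum of finitely many such problems.

*Remark* 4.3 (Finite lags). In the examples of Theorems 3.4 and 4.1, on any sufficiently large ball, $L_p^\ell(\gamma)\geqslant1$ for all $\ell$ and all $\gamma\notin U$. Indeed, each such rate has either a flip point in a fixed bounded set or a direction that does not contract. Hence
$$\bigcup_\ell\{\gamma:L_p^\ell(\gamma)<1\}=U.$$
If $U$ is disconnected, so is the lag-$\ell$ region of [7] for all large $\ell$.

## 5 Examples

Take $\beta=1$ and $\mu=10^{-3}$. Theorems 3.4 and 4.1 give the following.

| Proposed region | GD, even objective | SGD |
|---|---|---|
| $(0,3)\cup(3.5,3.9)$ | occurs | occurs |
| $(0,3.9)$ minus any Cantor set in $[3,3.5]$ | occurs | occurs |
| $(0,3)\cup(3.5,4.1)$ | impossible | occurs |
| $(0,2.001)\cup(999,1000)$ | impossible | occurs |
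| $(0,1000)\setminus[2.001,2.002]$ | impossible | occurs |

In the fourth row, the rate $999.5$ is stable, but dividing it by $2$, $10$ or $100$ makes it strongly unstable. In the fifth, more than $99\%$ of the stable rates lie beyond the first edge.

## 6 Conclusions and Discussion

The first edge certifies the rates below it. For SGD it says nothing about the rates between it and $2/\mu$, however well conditioned the problem is. For GD on even objectives it also bounds the last edge, and (1) is the exact bound.

Our SGD examples have a dimension that depends on $U$ and $p$, and we do not know whether a fixed dimension suffices. Their instability below $\gamma_+$ is a persistent oscillation, with bounded iterates. We also leave open which regions occur for GD on objectives that are not even.

## A Related Literature

The edge of stability was documented for neural networks in [2]. For strongly convex SGD, contraction on an initial interval of rates is proved in [6, 9], and [7] introduces the lagged quantities used here. Exact mean-square thresholds for quadratic or linearized models appear in [5, 13, 14]. Such models have a single edge, by the argument for Proposition 2.3(c).

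The closest work on nonquadratic objectives concerns cycles of GD. Chen and Bruna [1] study two-cycles above the local stability threshold. Meng et al. [12] construct logistic regression problems with stable cycles below it. These results exhibit cycles at given rates. Our theorems prescribe the behavior of a single problem at all rates, including global convergence between the unstable ones.

Several ingredients have precedents. Lemma 3.1(a) is in the spirit of the energy functions that force period two in symmetric networks [11]. The Fenchel argument for Theorem 3.2 combines the standard smoothness inequality with the inequality for quadratically upper bounded convex functions used in [8]. The idea that oscillation or noise changes the curvature met by the iterates appears in [4, 10]. The concentration in §D.1 is a simple instance of the deterministic behavior of high-dimensional summary statistics; see [3].

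## B Proofs of §2

### B.1 Proof of Proposition 2.3

(a) The one-step Jacobian is $I-\gamma\nabla^2g$. For $\gamma\leqslant2/\beta$, its norm is bounded by a constant below one. For $\gamma\geqslant2/\mu'$, it shortens no vector.

(b) The function $L_p^1$ is convex in $\gamma$ and equals one at $\gamma=0$.

(c) Let $H_k$ be the i.i.d. Hessians. If $\gamma$ is stable, a product of $j$ factors $I-\gamma H_k$ has $L^p$ norm at most $Cq^j$, with $q<1$. For $0<t<1$, write
$$I-t\gamma H_k=(1-t)I+t(I-\gamma H_k).$$
Expand a product of $\ell$ such factors. Minkowski's inequality bounds its $L^p$ norm by $C(1-t+tq)^\ell$. ∎

## C Proofs of §3

### C.1 Proof of Lemma 3.1

(a) Put $w=-F(y)$, so that $\nabla f(y)=(w+y)/\gamma$. Strong convexity gives
$$f(w)\geqslant f(y)+\frac{\langle w+y,w-y\rangle}{\gamma}+\frac\mu2|w-y|^2 .$$
This is the claim, because $E_\gamma$ is even.

(b) The orbits of a flip point and of its negative stay at a constant distance.

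(c) Choose a small open ball $B_0$ about $0$ on which $|\nabla F|\leqslant q<1$. It is invariant. Given $\mathcal D$, the set $\{E_\gamma\geqslant\min_{\mathcal D}E_\gamma\}$ is compact and invariant.

On the part of this set outside $B_0$, the quantity $|y+F(y)|$ has a positive lower bound. By (a), all orbits from $\mathcal D$ enter $B_0$ within a bounded number of steps. Hence $\sup_{\mathcal D}|\nabla F^\gamma_\ell|\lesssim q^\ell$. ∎

### C.2 Proof of Theorem 3.2

At rate $\gamma$ every orbit converges to $0$, and $E_\gamma$ is nondecreasing along it. Thus
$$f(y)\leqslant|y|^2/\gamma\quad\text{for all }y.\tag{3}$$
For $\gamma'<\gamma$, it follows that $\nabla^2f(0)\prec(2/\gamma')I$ and that $E_{\gamma'}\to-\infty$. If $\gamma'$ is unstable, Lemma 3.1(c) yields a flip point $y$ at rate $\gamma'$.

Put $\tilde f=f-\frac\mu2|\cdot|^2$ and $v=\nabla\tilde f(y)=(2/\gamma'-\mu)y\neq0$. Since $\tilde f$ is nonnegative and $(\beta-\mu)$-smooth,
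$$\tilde f(y)\geqslant\frac{|v|^2}{2(\beta-\mu)}.$$
By (3), its convex conjugate satisfies $\tilde f^*(v)\geqslant|v|^2/(2(2/\gamma-\mu))$. Fenchel's identity $\langle v,y\rangle=\tilde f(y)+\tilde f^*(v)$ now gives
$$\frac2{2/\gamma'-\mu}\geqslant\frac1{\beta-\mu}+\frac1{2/\gamma-\mu}.\tag{4}$$
This is $2T(\gamma')\geqslant T(\gamma)$.

The same computation with $\mu$ replaced by $0$ gives $\gamma'\geqslant\gamma/2+1/\beta$. This proves the last assertion when $\gamma>2/\beta$. Otherwise it follows from Proposition 2.3(a). ∎

### C.3 Proof of Proposition 3.3

We construct the convex conjugate. Put
$$K=\{T(\gamma)/T(c):\gamma\in A\}\subset(1/2,1].$$
We seek an even convex $\psi$ such that, for $\sigma<1$, the equation
$$\nabla\psi(x)=\sigma x,\qquad x\ne0,\tag{5}$$
is solvable exactly when $\sigma\in K$. Fix $\kappa_0\in(0,1/2)$ with $1-2\kappa_0^2<\min K$.

**Step 1: four functions of one variable.**

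*The function $Q$.* The lines $1-s$ and $-\kappa_0s$ cross at $s_0=1/(1-\kappa_0)<2$. We can therefore choose $s_2>s_1>s_0$ with
$$\int_0^{s_2}\max\{1-s,-\kappa_0s\}\,ds>0.$$
Let $Q'$ be the convolution of this maximum with an even mollifier of radius less than $s_1-s_0$. Normalize by $Q(s_2)=0$. By Jensen's inequality $Q'$ dominates the maximum, so
$$Q''\geqslant-1,\qquad Q(s)\leqslant Q(0)<0\ \text{ for }s\leqslant0,\qquad Q'(s)\geqslant-\kappa_0s.\tag{6}$$
The last inequality is an equality for $s\geqslant s_1$. Set $v_1=\min\{1,Q(s_1)/2\}>0$.

*The function $P$.* Let
$$P'(t)=-\delta\log\big(1+e^{r_0-t/\delta}\big).$$
Then $P'<0$, $0<P''<1$ and $P'''<0$. Choose $r_0$, independently of $\delta$, so that the tangent of slope $\kappa_0$ to $P'$ passes through the origin. The point of tangency $t_0$ is negative, because $P'<0$.

On $(-\infty,0)$, the ratio $P'(t)/t$ has the unique minimum $\kappa_0$ at $t_0$, and this minimum is nondegenerate. The ratio tends to $1$ and $+\infty$ at the two ends.

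Normalize by $P(t_0)=0$. Since $\sup(-P)=O(\delta^2)$, we can fix $\delta$ with $\sup(-P)<|Q(0)|/2$.

*The function $H$.* Take $H$ smooth and convex, zero on $(-\infty,0]$, with $H'\leqslant2\kappa_0$ and $H''$ bounded. On $(0,v_1]$, let $H'(v)$ be a multiple of $e^{-1/v}$, chosen so that $1-\kappa_0H'(v_1)<\min K$. Then $H''\geqslant H'>0$ on $(0,v_1]$. Define the compact set
$$Z=\{v\in[0,v_1]:1-\kappa_0H'(v)\in K\}.$$
The map $v\mapsto1-\kappa_0H'(v)$ carries $Z$ onto $K$, and $\operatorname{int}Z$ onto $\operatorname{int}K$.

*The function $V$.* Choose a smooth $\omega:\mathbb R\to[0,1/2]$ with bounded derivative that vanishes exactly on $\partial Z$, and to infinite order there. Put $\zeta=\omega^2$ on $Z$ and $\zeta=-\omega^2$ elsewhere. Then $\zeta$ is smooth, and
$$\{\zeta\geqslant0\}=Z,\qquad|\zeta'|\lesssim\omega\lesssim\operatorname{dist}(\cdot,\partial Z).$$
For small $\eta>0$, let $V$ solve
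$$V'=1+\eta^2\big(\zeta(V)-\vartheta\big),\qquad V(0)=0 .$$
In particular $1/2\leqslant V'\leqslant2$. Below, implicit constants do not depend on $\eta$ or $\vartheta$.

**Step 2: the function $\psi$.** For $x=(s,t)$, define
$$u(x)=V(Q(s))-P(t),\qquad\psi(x)=\tfrac12|x|^2+H(u(x))+H(u(-x)).$$
By (6) and the choice of $\delta$, the set $\{u\geqslant0\}$ lies in a half-strip $[s_-,s_+]\times[t_{\min},\infty)$ with $s_->0$. The two added terms therefore have disjoint supports, away from $0$.

On the half-strip, $\nabla u$ and $\nabla^2u$ are bounded, and
$$\nabla^2u=\operatorname{diag}\big(V''Q'^2+V'Q'',\,-P''\big)\succeq-(1+O(\eta^2))I .$$
Since $H''\geqslant0$ and $H'\leqslant2\kappa_0<1$, the Hessian of $\psi$ is bounded and uniformly positive definite for small $\eta$. Also $\psi(x)\geqslant|x|^2/2$, with equality near $0$, and $\nabla\psi(x)-x$ is bounded.

**Step 3: no unwanted solutions.** Suppose that (5) holds with $\sigma<1$. Replacing $x$ by $-x$ if necessary, we have $u(x)>0$ and
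$$\nabla u(x)=-\kappa x,\qquad\sigma=1-\kappa H'(u(x)),\qquad\kappa>0 .\tag{7}$$
Put $v=V(Q(s))$. The first coordinate of (7), with (6), gives $\kappa\leqslant\kappa_0V'$. The second reads $P'(t)=\kappa t$. It forces $t<0$, and then $\kappa\geqslant\kappa_0$. Thus
$$0\leqslant\kappa-\kappa_0\leqslant\kappa_0\eta^2\big(\zeta(v)-\vartheta\big).$$
It follows that $\vartheta<1$ and $v\in Z$. Nondegeneracy of the minimum of $P'(t)/t$ gives $|t-t_0|\lesssim\eta\omega(v)$. Hence $|u(x)-v|=|P(t)|\lesssim\eta\omega(v)$.

Since $\max Z<v_1$, for small $\eta$ there is a unique $\hat v\in(0,v_1)$ with
$$\kappa_0H'(\hat v)=\kappa H'(u(x)).$$
Because $(\log H')'\geqslant1$ on this interval, $|\hat v-u(x)|\leqslant\log(\kappa/\kappa_0)\lesssim\eta^2\omega(v)^2$. For small $\eta$ we conclude that
$$|\hat v-v|\leqslant\tfrac12\operatorname{dist}(v,\partial Z).\tag{8}$$
Therefore $\hat v\in Z$, and $\sigma=1-\kappa_0H'(\hat v)\in K$.

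**Step 4: the required solutions.** Let $\vartheta=0$ and $v\in Z\setminus\{0\}$. Choose $s\in[s_1,s_2]$ with $V(Q(s))=v$, and put $\kappa=\kappa_0(1+\eta^2\omega(v)^2)$. The equation $P'(t)=\kappa t$ has solutions $t_\pm$, continuous in $v$, with
$$\pm(t_\pm-t_0)\asymp\eta\omega(v).$$
Both points $x=(s,t_\pm)$ satisfy $\nabla u=-\kappa x$. They also satisfy $u>0$, since $|u-v|\lesssim\eta\omega(v)\lesssim\eta v$. So they solve (5).

On either branch, $v\mapsto\hat v$ is continuous, with $0\mapsto0$ if $0\in Z$. By (8) it fixes $\partial Z$. The intermediate value theorem shows that it maps each component of $Z$ onto itself. Every $\sigma\in K\setminus\{1\}$ therefore occurs on both branches. If $\sigma\in\operatorname{int}K$, the corresponding $v$ has $\omega(v)>0$.

At these solutions,
$$\nabla^2\psi-\sigma I=H''\kappa^2xx^\top+H'\operatorname{diag}(\alpha_1,\alpha_2),$$
where
$$\alpha_1=V''Q'^2=O(\eta^2\omega(v)),\qquad\alpha_2=\kappa-P''(t_\pm),\qquad\pm\alpha_2\asymp\eta\omega(v).$$
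The last estimate uses $P''(t_0)=\kappa_0$ and $P'''(t_0)<0$. The determinant is
$$H'\big\{H''\kappa^2(s^2\alpha_2+t^2\alpha_1)+H'\alpha_1\alpha_2\big\}.$$
Since $H''\geqslant H'>0$, it has the sign of $\alpha_2$ when $\omega(v)>0$ and $\eta$ is small. At $t_-$ the matrix thus has a negative eigenvalue. At $t_+$ it is positive definite, since its $(2,2)$ entry is also positive.

**Step 5: conjugation.** Set
$$W(x)=\frac{|x|^2}{2(\beta-\mu)}+T(c)\psi(x),\qquad f^\vartheta(y)=W^*(y)+\frac\mu2|y|^2 .$$
The inverse function theorem gives joint smoothness in $(y,\vartheta)$. At $y=\nabla W(x)$,
$$\nabla f^\vartheta(y)=x+\mu y,\qquad\nabla^2f^\vartheta(y)=\mu I+\nabla^2W(x)^{-1}.$$
Step 2 now gives Assumption 2.1 and (i).

The point $y$ is a flip point at rate $\gamma$ exactly when (5) holds with $\sigma=T(\gamma)/T(c)$. Steps 3 and 4 therefore give (ii) and (iii) for $\gamma<c$. At $\gamma=c$, every small $y\neq0$ is a flip point. ∎

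### C.4 Proof of Theorem 3.4

Admissibility is necessary by Proposition 2.3(a). If $\gamma_-=\gamma_+$, then (1) holds because $T(\gamma_-)>0$. Otherwise, apply (4) with $\beta'$ in place of $\beta$, taking $\gamma'=\gamma_-$ and letting $\gamma\uparrow\gamma_+$ within $U$. Since $\beta'<\beta$, this gives the strict inequality (1).

Conversely, take $f^0$ from Proposition 3.3 with $c=\gamma_+$ and $A=(0,\gamma_+]\setminus U$. By Lemma 3.1, a rate $\gamma\leqslant c$ is stable exactly when $\gamma\notin A$.

The Hessian is even, so along the orbit of a flip point $y$ the Jacobian is $(I-\gamma\nabla^2f^0(y))^\ell$. For $\gamma\in\operatorname{int}A$, part (iii) thus supplies an attracting two-cycle and a two-cycle with an expanding direction. Such a rate is strongly unstable.

For $\gamma>c$, the origin is repelling, and $E_\gamma>0$ on a punctured neighborhood of it. By Lemma 3.1(a), orbits starting there cannot converge to $0$, which is the only fixed point. These rates are strongly unstable too. ∎

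## D Proofs of §4

### D.1 Proof of Proposition 4.2

The parameter is $\theta=(z,y)\in\mathbb R^m\times\mathbb R^2$. We choose a lag first, then the dimension $m$, and finally a coupling scale $\varepsilon$.

**Step 1: a planar objective with a switch.** Take $f^\vartheta$ from Proposition 3.3. Choose smooth functions $\vartheta,\alpha:[0,1]\to[0,1]$ with
$$\vartheta(0)=0,\qquad\vartheta=1\text{ on }[\tfrac12,1],\qquad\alpha=1\text{ on }[0,\tfrac12],\qquad\alpha(1)=0.$$
Let $\chi(y)=\chi_0(L^{-1}\log|y|)$, where $\chi_0:\mathbb R\to[0,1]$ is smooth, equals $1$ on $(-\infty,1]$, and equals $0$ on $[2,\infty)$. For $\tau\in[0,1]$, put
$$f_\tau(y)=\frac h2|y|^2+\alpha(\tau)\chi(y)\Big(f^{\vartheta(\tau)}(y)-\frac h2|y|^2\Big).$$
Its Hessian is a convex combination of $hI$ and $\nabla^2f^{\vartheta(\tau)}$, plus $O(1/L)$. For large $L$, Assumption 2.1 therefore holds uniformly.

For $|y|\geqslant e^L$, Proposition 3.3(i) and $h<2/c$ give
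$$\langle\nabla f_\tau(y),y\rangle\leqslant\big(2/c+O(1/L)\big)|y|^2<(2/b)|y|^2.$$
The same bound holds for $f^0$. So all flip points at rates at most $b$ lie in $\{|y|<e^L\}$, where $\chi=1$.

On that set, $f_\tau=f^{\vartheta(\tau)}$ for $\tau\leqslant1/2$. For $\tau\geqslant1/2$, a flip point of $f_\tau$ at a rate $\gamma\leqslant b$ would be a flip point of $f^1$ at a rate at most $\gamma$. Proposition 3.3(ii) excludes this. Finally, $\nabla^2f_\tau(0)\preceq(2/c)I$, and $f_\tau=h|y|^2/2$ outside a fixed ball. With Lemma 3.1, we obtain:

- **(P1)** GD on every $f_\tau$ is stable at all rates in $(0,b]\setminus A$.
- **(P2)** GD on $f_1=h|y|^2/2$ is stable on $(0,\Gamma]$.
- **(P3)** $f_0$ has the flip points described in Proposition 3.3(iii).

**Step 2: the full problem.** Put $h_0=2/c$, so that $h<h_0<\beta$ and $1<ah_0<2$. Define
$$N=\frac a{2-ah_0},\qquad B=\{z\in\mathbb R^m:\|z\|_1\leqslant N\}.$$
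Choose a smooth $\rho$ with $\rho(r)=h_0r^2/2$ on $[0,N]$, such that $\rho''$ is nonincreasing and equals $h$ for large $r$. Let $\xi$ be uniform on $\{\pm e_1,\dots,\pm e_m\}$.

In Step 4 we specify a smooth even function $\tau:\mathbb R^m\to[0,1]$. It vanishes on a neighborhood of $B$ and equals $1$ outside a bounded set. Set
$$g(z,y;\xi)=\rho(|z|)+\varepsilon^2f_{\tau(z)}(y/\varepsilon)-\langle\xi,z\rangle .$$
With $w=y/\varepsilon$, the updates are
$$z_k=\Big(1-\gamma\frac{\rho'(|z_{k-1}|)}{|z_{k-1}|}\Big)z_{k-1}+\gamma\xi_k+O(\varepsilon^2),\qquad w_k=w_{k-1}-\gamma\nabla f_{\tau(z_{k-1})}(w_{k-1}).\tag{9}$$
In the original coordinates $(z,y)$,
$$\nabla^2g=\operatorname{diag}\big(\nabla_z^2\rho(|z|),\ \nabla^2f_{\tau(z)}(w)\big)+O(\varepsilon).\tag{10}$$
For fixed $m$, both errors are uniform, because the $\tau$-derivatives of $f_\tau$ have a common compact support. Both errors vanish when $z$ is near $B$. In particular, Assumption 2.1 holds for small $\varepsilon$.

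**Step 3: rates $\gamma\leqslant a$.** By Proposition 2.3(a), we may assume $\gamma\geqslant2/\beta$. Without its error term, the $z$-update is then a contraction, uniformly in $\gamma$. It maps $B$ into itself, since
$$|1-\gamma h_0|N+\gamma\leqslant N .$$
For $\gamma h_0\leqslant1$ this inequality follows from $Nh_0\geqslant1$. Otherwise it follows from $\gamma/(2-\gamma h_0)\leqslant N$. Consequently, for some $q<1$,
$$\operatorname{dist}(z_k,B)\leqslant q\operatorname{dist}(z_{k-1},B)+O(\varepsilon^2).$$

For small $\varepsilon$, every orbit therefore enters, and stays in, a neighborhood of $B$ on which $\tau=0$. The entry time is bounded over any ball of initial points and over all sample sequences. From then on the blocks decouple: $z$ contracts, and $w$ follows GD on $f_0$. By (P1), every $\gamma\in(0,a]\setminus A$ is stable.

If $z_0\in B$, the blocks are decoupled from the start. By (P3), every $\gamma\in A$ is unstable. For $\gamma\in\operatorname{int}A$, the expanding two-cycle gives $\lambda_p>0$. If $z_0\in\operatorname{int}B$ and $w_0$ is near the attracting two-cycle, the law of $\theta_k$ does not converge. So these rates are strongly unstable.

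**Step 4: the noisy block for $\gamma\in[a,\Gamma]$.** We drop the error term in (9) throughout this step. Put
$$\varphi(r)=r-\gamma\rho'(r),\qquad\Phi(r)=\sqrt{\varphi(r)^2+\gamma^2}.$$
Since $\varphi$ is convex and vanishes at $0$, we have $\varphi(r)/r\leqslant\varphi'(r)<1$.

Consider $\Phi'=\varphi\varphi'/\Phi$. It can be negative only when $\varphi<0<\varphi'<1$, so $\Phi'>-1$ everywhere. At a fixed point of $\Phi$ we have $|\varphi(r)/r|<1$, hence $|\varphi'|<1$ and $|\Phi'|<1$.

Also $\Phi(0)>0$ and $\Phi(r)/r\to|1-\gamma h|<1$. Thus $\Phi$ has exactly one fixed point $R=R(\gamma)$, which is continuous in $\gamma$, and $\Phi(r)-r$ has the sign of $R-r$. Together with $\Phi'>-1$, this gives
$$|\Phi(r)-R|<|r-R|\qquad(r\ne R).$$
The iterates $\Phi^k(r)$ therefore converge to $R$. By Dini's theorem, the convergence is uniform for bounded $r$ and $\gamma\in[a,\Gamma]$. At $|z|=R$, the Jacobian of the $z$-update has eigenvalues $\varphi'(R)$ and $\nu:=\varphi(R)/R$, both in $(-1,1)$.

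In the Hilbert space of square-summable sequences, let $D(\gamma)$ be the distance from $(\gamma\nu^j)_{j\geqslant0}$ to $\{\|\cdot\|_1\leqslant N\}$. This function is continuous, and we claim that it is positive for $\gamma>a$. The sequence has Euclidean norm $\gamma/\sqrt{1-\nu^2}=R$, which proves the claim when $R>N$. When $R\leqslant N$, we have $|\nu|=\gamma h_0-1$, and its $\|\cdot\|_1$ norm is $\gamma/(2-\gamma h_0)>N$.

Put $D_0=\min_{[b,\Gamma]}D>0$. Choose a Lipschitz function $\pi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,D_0/2]$ and $1$ on $[D_0,\infty)$. Define $\tau$ by convolving $\pi(\operatorname{dist}(\cdot,B))$ with an even mollifier of radius $\min\{1/m,D_0/4\}$. Let $\tau_*(\gamma)=\pi(D(\gamma))$. By (P1) and (P2),
$$\text{GD on }f_{\tau_*(\gamma)}\text{ is stable at rate }\gamma,\text{ for every }\gamma\in[a,\Gamma].\tag{11}$$

Both $\rho'(r)-hr$ and $\nabla f_\tau(w)-hw$ are bounded. Hence there is an $M$, independent of $m$, such that
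$$\mathcal K=\{|z|\leqslant M,\ |w|\leqslant M\}$$
is invariant under (9) and absorbs every bounded set in bounded time. This holds for all $\gamma\in[a,\Gamma]$, and it also holds with any error of norm at most one in the $z$-update.

*Claim.* For every $\eta>0$ there is a $k_0$ such that, for each fixed $\ell\geqslant k_0$,
$$\mathbb P\Big(\big||z_k|-R\big|\leqslant\eta\text{ and }|\tau(z_k)-\tau_*|\leqslant\eta\text{ for all }k_0\leqslant k\leqslant\ell\Big)\longrightarrow1\tag{12}$$
as $m\to\infty$, uniformly in $|z_0|\leqslant M$ and $\gamma\in[a,\Gamma]$.

To prove this, note that $\mathbb E\xi\xi^\top=I/m$. Hence $|z_k|^2-\Phi(|z_{k-1}|)^2$ has second moment $O(1/m)$. For each fixed $k$, it follows that $|z_k|-\Phi^k(|z_0|)\to0$ in probability, uniformly. This gives the assertion about $|z_k|$, to any prescribed accuracy.

Next, fix $n$ so large that $M\sup_\gamma|\nu|^n$ is as small as we please. If the preceding $n$ radii are sufficiently close to $R$, unrolling (9) shows that $z_k$ is as close as we please to
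$$\gamma\sum_{j<n}\nu^j\xi_{k-j},$$
with bounds independent of $m$. With probability at least $1-\ell^2/m$, the first $\ell$ samples use distinct coordinates. The displayed vector is then a signed permutation of the truncated sequence $(\gamma\nu^j)_{j<n}$.

Distance to the $\|\cdot\|_1$ ball is $1$-Lipschitz, and it is unchanged by signed permutations or by appending zeros. Thus $\operatorname{dist}(z_k,B)$ is as close as we please to $D(\gamma)$. This proves (12).

**Step 5: stability for $\gamma\in[a,\Gamma]$.** By (11), each such rate has a lag at which GD on $f_{\tau_*(\gamma)}$ has Jacobian norm below $1/4$ on $\{|w|\leqslant M\}$. This condition is open in $\gamma$, and the ball is invariant. Taking a finite subcover and a common multiple of the lags gives one lag $n$ that works throughout $[a,\Gamma]$.

By uniform continuity, there are $\eta>0$ and $q<1$ with two properties:

- Any $n$ consecutive $w$-updates, with switch values held at numbers within $\eta$ of $\tau_*$, have Jacobian norm at most $1/2$ on that ball.
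- The error-free $z$-update has Jacobian norm at most $q$ whenever $\big||z|-R\big|\leqslant\eta$.

Take $k_0$ from (12), and put $\ell=k_0+jn$ and $\Lambda=1+\Gamma\beta$. Let $J$ be the product of the first $\ell$ matrices $I-\gamma\nabla^2g$, with the errors in both (9) and (10) dropped. It is block diagonal. For initial points in $\mathcal K$, on the event in (12),
$$|J|\leqslant\Lambda^{k_0}\max\{q^{jn},2^{-j}\}.$$
Fix $j$ so that this bound is at most $1/4$. Since $|J|\leqslant\Lambda^\ell$ always, (12) lets us fix $m$ with $\mathbb E|J|^p\leqslant1/2$, uniformly on $\mathcal K\times[a,\Gamma]$.

Now $m$ and $\ell$ are fixed, and there are finitely many sample sequences of length $\ell$. By (9) and (10), the true Jacobian $\nabla F_\ell^\gamma$, in the coordinates $(z,y)$, converges uniformly to $J$ as $\varepsilon\to0$. For small $\varepsilon$,
$$\sup_{\gamma\in[a,\Gamma]}\ \sup_{(z,w)\in\mathcal K}\mathbb E|\nabla F_\ell^\gamma(z,\varepsilon w)|^p\leqslant\tfrac34 .$$
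Since $\mathcal K$ is invariant, conditioning on successive blocks gives the bound $(3/4)^i$ at lag $i\ell$. Since $\mathcal K$ absorbs every ball in bounded time, all rates in $[a,\Gamma]$ are stable. ∎

### D.2 Proof of Theorem 4.1

Necessity is Proposition 2.3(a). Let $U$ be admissible, and fix $h\in(\mu,2/\gamma_+)$. The set
$$A_*=(0,\gamma_+]\setminus U$$
is compact, and $T$ is positive on it. By continuity, each point of $A_*$ is interior to a compact interval $I$ for which there are numbers
$$\max I<a<b<c<\min\{2a,2/h\},\qquad T(c)<2T(\min I).$$
Choose finitely many such intervals $I_i$ whose interiors cover $A_*$. Apply Proposition 4.2 to each $A_i=A_*\cap I_i$, with $\Gamma=\max\{b,\gamma_+\}$.

Take the direct sum of the resulting problems, with independent noise. Add one noiseless coordinate with loss $x^2/\gamma_+$, whose stability region is $(0,\gamma_+)$. The sum has the form (2) and satisfies Assumption 2.1. Its Jacobian is block diagonal, so its stability region is the intersection of the individual regions:
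$$S_p=(0,\gamma_+)\setminus\bigcup_iA_i=U .$$

A rate $\gamma<\gamma_+$ outside $\overline U$ is interior to some $A_i$, so it is strongly unstable. Every $\gamma>\gamma_+$ is strongly unstable because of the added coordinate. Hence the problem realizes $U$. ∎
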